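\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\def\X{\mathcal{X}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Disc{\mathrm{Disc}}
\def\AF{\texttt{AdapFail}}

\title{The cost of Containment and optimal \AF{} algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate the averages of an adaptive MCMC algorithm can be at a given speed of adaptation. Consider Gaussian Random Walk Metropolis for a smooth positive density on a cube, with the scale adapted so that the kernel changes by $O(n^{-b})$ at step $n$, where $0<b<1$. Up to logarithmic factors, the smallest possible discrepancy of the output is $n^{-1+b/2}$. If the scale stays bounded away from $0$ and $\infty$, it is $n^{-1+\min(b,1/2)}$. The first rate is attained by an ergodic algorithm which violates Containment, and so belongs to the \AF{} class of {\L}atuszy\'nski and Rosenthal. Among algorithms with Diminishing Adaptation whose scale has a limit in $[0,\infty]$, only \AF{} algorithms attain this rate, and for $b\ge1/2$ only they can beat the Monte Carlo rate at all.
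\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm explores a distribution $\pi$ by running a chain which leaves $\pi$ invariant. An integral $\pi(f)$ is then estimated by
\begin{equation}\label{eq:avg}
\frac1n\sum_{k=0}^{n-1}f(X_k).
\end{equation}
As with independent sampling, the error is normally of order $n^{-1/2}$.

The constant in front of $n^{-1/2}$ depends on the tuning parameter $\theta$ of the transition kernel $P_\theta$, for instance on the scale of a Random Walk Metropolis proposal. Adaptive MCMC \cite{HST,Vih} lets the algorithm choose a parameter $\theta_n$ at every step from its own history. The usual benchmark is the best fixed $\theta$. Indeed, if the kernels mix uniformly well and $\theta_n$ settles down quickly enough, then \eqref{eq:avg} obeys the central limit theorem of the limiting kernel \cite{AM,LV}.

Roberts and Rosenthal \cite{RR} proved that an adaptive algorithm converges to $\pi$ under two conditions: successive kernels become close (Diminishing Adaptation), and their convergence times are tight (Containment). {\L}atuszy\'nski and Rosenthal \cite{LR} showed that if the first holds and the second fails, then the algorithm is \AF{}: with positive probability its convergence time becomes arbitrarily worse than that of any fixed ergodic kernel. They advised against using such algorithms, while noting that estimation error is a different measure of efficiency. Two questions remain. How small can adaptation make the error of \eqref{eq:avg}? And is anything lost by insisting on Containment?

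We answer both for Gaussian Random Walk Metropolis on a cube, when only the scale is adapted. Suppose the kernel changes by $O(n^{-b})$ in total variation at step $n$. Up to logarithmic factors, the best achievable error, uniformly over indicators of boxes, is as follows.
\[
\begin{array}{l|cc}
 & 0<b<1/2 & 1/2\le b<1\\ \hline
\text{fixed scale} & n^{-1/2} & n^{-1/2}\\
\text{scale bounded away from $0$ and $\infty$} & n^{-1+b} & n^{-1/2}\\
\text{unrestricted scale} & n^{-1+b/2} & n^{-1+b/2}
\end{array}
\]
The lower bounds hold for every adaptation rule, even one that knows $\pi$ completely. The upper bounds are attained by explicit rules which only evaluate the unnormalised density. The last row is attained by an \AF{} algorithm. Thus an algorithm can be infinitely worse than every nonadaptive one in the sense of \cite{LR}, and yet estimate smooth integrals infinitely better than independent sampling. In the classical Robbins--Monro range $b>1/2$, such a gain is impossible unless the convergence times are unbounded.

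The exponents have a simple heuristic explanation. Under a kernel with convergence time $t$, the sum in \eqref{eq:avg} gains variance of order $t$ per step. Changing the kernel by $D$ per step can create a restoring drift of order $t^2D$. The centred sum can therefore be held at size $\max\{t,1/(tD)\}$. This is of order $1/D$ for bounded $t$, but of order $D^{-1/2}$ for $t=D^{-1/2}$.

Other ways of improving on Monte Carlo error are known. Markov chain quasi-Monte Carlo replaces the random inputs of the chain \cite{CDO,DRZ,DDPZ}. Self-repellent samplers \cite{DHE,Hu,DA} use history-dependent kernels which do not preserve $\pi$; on finite spaces \cite{DA} obtains error close to $1/n$. Here every step is an ordinary Metropolis step for $\pi$ with fresh randomness, and no sample is removed or reweighted. Our construction borrows two ideas from online discrepancy theory: the balancing of Haar functions, from Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR}, and randomised linear feedback, from Alweiss, Liu and Sawhney \cite{ALS}. The lower bounds use the Poisson equation, as in \cite{AM,LV}. Earlier lower bounds for adaptive MCMC, such as \cite{BR}, concern the law of $X_n$ rather than \eqref{eq:avg}.

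Section \ref{sec:class} defines the speed of adaptation and states the rates. Section \ref{sec:lower} proves the lower bounds and Section \ref{sec:upper} constructs the algorithms. Section \ref{sec:cont} draws the consequences for Containment, and Section \ref{sec:ex} revisits the two-state example of \cite{LR}.

\section{The class of algorithms with a given adaptation speed}\label{sec:class}

Let $P_\theta$, $\theta\in\Theta$, be a jointly measurable family of $\pi$-invariant kernels on $\X$. An adaptive algorithm is a process $(X_n,\theta_n)$, adapted to a filtration $(\mathcal G_n)$, such that
\[
\PP(X_{n+1}\in\cdot\mid\mathcal G_n)=P_{\theta_n}(X_n,\cdot).
\]
It is \emph{ergodic} if the law of $X_n$ tends to $\pi$ in the total variation norm $\|\cdot\|$. Put
\[
\Delta(\theta,\theta')=\sup_x\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|,\qquad D_n=\Delta(\theta_n,\theta_{n+1}),\qquad A_n=\sum_{k<n}D_k,
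\]
and $S_n(f)=\sum_{k<n}(f(X_k)-\pi(f))$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\pi)$, and $L^2_0$ for its subspace of centred functions. Positive constants $c,C$ may change from line to line. They depend only on the target, the family and fixed choices such as $b$.

\begin{defi}
Let $0\le b<1$. An algorithm has \emph{speed} $b$ if $A_n=O(n^{1-b})$ almost surely.
\end{defi}

\begin{remark}
This is a variant of the waning adaptation of \cite{LV}. It allows rare large changes of kernel, as well as steady changes with $D_n=O(n^{-b})$. The latter arise from Robbins--Monro updates of the log-scale with step sizes $n^{-b}$.
\end{remark}

By \emph{the Metropolis family} we mean the following. Let $\X=[0,1)^d$ and $\pi(dx)\propto p(x)\,dx$, where $p$ is positive and $C^d$ on the closed cube. Let $q_\sigma$ be the $N(0,\sigma^2I_d)$ density. For $\sigma\in(0,\infty)$, the kernel $P_\sigma$ proposes $y$ from $q_\sigma(y-x)$ and accepts with probability $\alpha(x,y)=\min\{1,p(y)/p(x)\}$, where $\alpha(x,y)=0$ for $y\notin\X$. We measure error by the discrepancy
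\[
\Disc_n=\frac1n\sup_{t,t'}\big|S_n(1_{[t,t')})\big|,
\]
where $[t,t')=\prod_i[t_i,t_i')$ ranges over boxes in $\X$.

Integrating once in each coordinate shows that every $h\in C^d([0,1]^d)$ has the form
\begin{equation}\label{eq:rep}
h(x)=\int 1_{[t,1)}(x)\,\mu_h(dt),\qquad x\in\X,
\end{equation}
for a finite signed measure $\mu_h$ on $\X$. Hence $|S_n(h)|/n\le|\mu_h|(\X)\,\Disc_n$, so the discrepancy controls the error for all smooth integrands.

\begin{thm}\label{thm:lower}
Let $0<b<1$. For every algorithm of speed $b$ over the Metropolis family, almost surely:
\begin{itemize}
\item[(i)] $\limsup_n n^{1-b/2}\,\Disc_n>0$;
\item[(ii)] if $\sup_n|\log\sigma_n|<\infty$, then $\limsup_n n^{1-\min(b,1/2)}\,\Disc_n>0$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:upper}
There are algorithms over the Metropolis family with the following properties, from any starting point. The discrepancy bounds hold almost surely.
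\begin{itemize}
\item[(i)] For $0<b<1$, an ergodic algorithm with $D_n=O(n^{-b})$, $\sigma_n\to\infty$ and
\[
\Disc_n=O\big(n^{-1+b/2}(\log n)^{2d+10}\big).
\]
\item[(ii)] For $0<b<1/2$ and $\sigma_*>1$, an algorithm with $D_n=O(n^{-b})$, $\sigma_n\to\sigma_*$ and
\[
\Disc_n=O\big(n^{-1+b}(\log n)^{2d+7}\big).
\]
\item[(iii)] For $0\le b<1/2$, any compact interval $\mathcal I\subset(0,\infty)$ of positive length and any $\sigma_*\in\mathcal I$, an algorithm of speed $b$ with $\sigma_n\in\mathcal I$, $\PP(\sigma_n=\sigma_*)\to1$ and
\[
\Disc_n=O\big(n^{-1+b}(\log n)^{2d+8}\big).
\]
\end{itemize}
In (ii) and (iii), moreover, $S_n(f)/\sqrt n\to0$ in probability for every $f\in L^2(\pi)$. Each algorithm accesses $\pi$ only through $O(n)$ evaluations of $p$ in its first $n$ steps.
\end{thm}

\begin{remark}
A fixed scale gives $\Disc_n=O(\sqrt{\log n/n})$, by Hoeffding's inequality for uniformly ergodic chains \cite{GO} and a union bound over a grid of mesh $1/n$. Together with the two theorems, this completes the table in the Introduction.
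\end{remark}

\begin{remark}
Part (iii) with $b=0$ says that increasingly rare changes to any preferred scale, confined to an arbitrarily short interval, already give a quasi-Monte Carlo rate. The powers of $\log n$ are not optimised, and we make no claim about performance at practical sample sizes.
\end{remark}

We record some facts about the Metropolis family. Write
\[
P_\sigma h=(1-\bar\alpha_\sigma)h+K_\sigma h,\qquad K_\sigma h(x)=\int_\X q_\sigma(y-x)\alpha(x,y)h(y)\,dy,\qquad\bar\alpha_\sigma=K_\sigma1.
\]
Since $c\le\alpha\le1$ on $\X^2$,
\begin{equation}\label{eq:minor}
P_\sigma(x,\cdot)\ge c\,\sigma^{-d}e^{-d/(2\sigma^2)}\pi(\cdot),\qquad\bar\alpha_\sigma\le C\sigma^{-d},\qquad\bar\alpha_\sigma\ge c\ \text{ for }\sigma\le2.
\end{equation}
The kernel $q_\sigma(y-x)\min\{p(x),p(y)\}$ is a product of two positive semidefinite kernels. So $P_\sigma$ is self-adjoint on $L^2(\pi)$ with $0\le P_\sigma\le I$ (cf.\ \cite{Bax}). Its Dirichlet form is
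\begin{equation}\label{eq:dir}
\mathcal E_\sigma(h)=\langle h,(I-P_\sigma)h\rangle=\frac12\int_\X\int_\X q_\sigma(y-x)\alpha(x,y)(h(y)-h(x))^2\,dy\,\pi(dx).
\end{equation}
Finally, any $\pi$-invariant kernel with $P(x,\cdot)\ge\beta\pi$ is a mixture of $\pi$, with weight $\beta$, and another $\pi$-invariant kernel. It therefore contracts both total variation distance and $L^2_0$ by the factor $1-\beta$.

\section{Limits on what adaptation can achieve}\label{sec:lower}

We first prove a non-asymptotic bound for a general family. Let $F:\X\to\R^r$ be bounded with $\pi(F)=0$, and let $f$ be its first coordinate. Suppose there are a measurable time scale $\tau:\Theta\to[1,\infty)$ and a constant $C_0$ such that, for all $\theta$ and $x$,
\begin{itemize}
\item[(L1)] $\sum_{k\ge0}\sup_y\|P_\theta^k(y,\cdot)-\pi\|\le C_0\tau(\theta)$;
\item[(L2)] $v_\theta:=\pi(f^2)+2\sum_{k\ge1}\langle f,P^k_\theta f\rangle\ge\tau(\theta)/C_0$;
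\item[(L3)] $|F(x)|\ge1/C_0$ and $|P_\theta F(x)-F(x)|\le C_0/\tau(\theta)$.
\end{itemize}
The first half of (L3) prevents an algorithm from having no error by standing still at a zero of $F$.

\begin{thm}\label{thm:trade}
Under (L1)--(L3), every adaptive algorithm satisfies, for all $n\ge1$, $a\ge0$ and $R\ge T\ge1$,
\begin{align}
\PP\Big(\max_{k\le n}|S_k(F)|\le R,\ A_n\le a\Big)&\le\frac{CR^2(1+a)}{n},\label{eq:free}\\
\PP\Big(\max_{k\le n}|S_k(F)|\le R,\ A_n\le a,\ \max_{k\le n}\tau(\theta_k)\le T\Big)&\le\frac{C(R^2+RT^2a)}{n}.\label{eq:cont}
\end{align}
The second bound does not require (L3).
\end{thm}

\begin{proof}
Write $S_k=S_k(F)$. For a function $H$ on $\R^r\times\X$ put
\[
\mathcal D_\theta H(s,x)=\int H(s+F(x),y)P_\theta(x,dy)-H(s,x).
\]

\emph{Step 1: a stopping argument.} Suppose functions $H_\theta$, for $\theta$ in some $\Theta_0\subset\Theta$, satisfy $\mathcal D_\theta H_\theta\ge1$ for $|s|\le R$, and
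\[
|H_\theta|\le k_1,\qquad|H_\theta-H_{\theta'}|\le k_2\Delta(\theta,\theta')\qquad\text{for }|s|\le R+\|F\|_\infty.
\]
Let $\zeta$ be the minimum of $n$ and the first $k$ for which $|S_k|>R$, $A_k>a$ or $\theta_k\notin\Theta_0$. Then
\[
\E\zeta\le\E\sum_{k<\zeta}\big[H_{\theta_k}(S_{k+1},X_{k+1})-H_{\theta_k}(S_k,X_k)\big].
\]
For $\zeta\ge1$ the sum equals
\[
H_{\theta_{\zeta-1}}(S_\zeta,X_\zeta)-H_{\theta_0}(0,X_0)+\sum_{k=1}^{\zeta-1}(H_{\theta_{k-1}}-H_{\theta_k})(S_k,X_k),
\]
which is at most $2k_1+k_2A_{\zeta-1}\le2k_1+k_2a$. Hence
\begin{equation}\label{eq:stop}
\PP(\zeta=n)\le(2k_1+k_2a)/n.
\end{equation}
From now on $|s|\le R+\|F\|_\infty$.

\emph{Step 2: fast kernels.} Let $G_\theta h=\sum_{k\ge0}(P_\theta^kh-\pi(h))$. By (L1), $G_\theta$ has norm at most $C\tau(\theta)$ on bounded functions. Also $(I-P_\theta)G_\theta h=G_\theta(I-P_\theta)h=h-\pi(h)$, which gives
\[
G_\theta-G_{\theta'}=G_\theta(P_\theta-P_{\theta'})G_{\theta'}.
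\]
Put $g_\theta=G_\theta f$ and $w_\theta=G_\theta(2fg_\theta-f^2)$, and note that $v_\theta=\pi(2fg_\theta-f^2)$. We drop the argument $\theta$, mark values at $\theta'$ by a prime, and write $\Delta=\Delta(\theta,\theta')$. Then
\begin{gather*}
\|g\|_\infty+v\le C\tau,\qquad\|w\|_\infty\le C\tau^2,\\
\|g-g'\|_\infty+|v-v'|\le C\tau\tau'\Delta,\qquad\|w-w'\|_\infty\le C\tau\tau'(\tau+\tau')\Delta.
\end{gather*}
Define $Q_\theta(s,x)=s_1^2+2s_1g_\theta(x)+w_\theta(x)$. Using $Pg=g-f$ and $Pw=w-2fg+f^2+v$, we find
\begin{equation}\label{eq:Qdrift}
\mathcal D_\theta Q_\theta=(s_1+f)^2+2(s_1+f)(g-f)+Pw-Q_\theta=v_\theta.
\end{equation}
Moreover,
\begin{equation}\label{eq:Qbounds}
|Q|\le CR^2\ \text{ if }\tau=O(R),\qquad|Q-Q'|\le CR\tau\tau'\Delta\ \text{ if }\tau,\tau'=O(R).
\end{equation}
Take $\Theta_0=\{\tau\le T\}$ and $H_\theta=C_0Q_\theta$. By (L2), Step 1 applies with $k_1=CR^2$ and $k_2=CRT^2$. This proves \eqref{eq:cont}.

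\emph{Step 3: slow kernels.} Let $\Psi(s,x)=2C_0^2\,s\cdot F(x)$. By (L3),
\[
\mathcal D_\theta\Psi=2C_0^2\big[|F|^2+(s+F)\cdot(P_\theta F-F)\big]\ge2-CR/\tau(\theta).
\]
Put $u=1/v_\theta$. Since $v\le C\tau$, there is a constant $C_1$ such that $\mathcal D_\theta\Psi\ge1$ whenever $u\le1/(C_1R)$.

\emph{Step 4: joining the two.} Let $\chi(u)$ equal $0$ for $u\le1/(2C_1R)$, equal $1$ for $u\ge1/(C_1R)$, and be linear in between. Take $\Theta_0=\Theta$ and
\[
H_\theta=\chi(u)\,u\,Q_\theta+(1-\chi(u))\Psi.
\]
By \eqref{eq:Qdrift} and Step 3, $\mathcal D_\theta H_\theta\ge1$. By (L2), $u\le C_0/\tau$, so $\chi(u)>0$ implies $\tau\le CR$. Hence $|H_\theta|\le CR^2$.

The purpose of the factor $u$ is that $|u-u'|=|v-v'|/(vv')\le C\Delta$, uniformly in $\tau$ and $\tau'$. The function $\chi$ is $2C_1R$-Lipschitz and $u\chi(u)$ is $3$-Lipschitz. Assume without loss of generality that $u\ge u'$, and write
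\[
H-H'=\big(u\chi(u)-u'\chi(u')\big)Q+u'\chi(u')(Q-Q')-\big(\chi(u)-\chi(u')\big)\Psi.
\]
The first term vanishes unless $\chi(u)>0$, and is then $O(R^2\Delta)$ by \eqref{eq:Qbounds}. The second vanishes unless $\chi(u')>0$. In that case $\tau,\tau'\le CR$, and its size is at most $(C_0/\tau')\,CR\tau\tau'\Delta\le CR^2\Delta$. The third is $O(R^2\Delta)$ because $|\Psi|\le CR$. So \eqref{eq:stop} holds with $k_1=k_2=CR^2$, which proves \eqref{eq:free}.
\end{proof}

\begin{prop}\label{prop:L}
The Metropolis family satisfies (L1)--(L3) with $\tau(\sigma)=\max\{\sigma^{-2},\sigma^d\}$ and a smooth $F$.
\end{prop}

\begin{proof}
Let $\psi\not\equiv0$ be smooth on $\R^d$ with compact support in the open cube, and let $F=(\psi-\pi(\psi),\,\psi^2-\pi(\psi^2))$. Since $\pi(\psi^2)>\pi(\psi)^2$, the compact range of $F$ does not contain $0$. For $\sigma\ge1$, the rest of (L3) follows from \eqref{eq:minor}. For $\sigma<1$, write $P_\sigma F(x)-F(x)$ as
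\[
\int_{\R^d}q_\sigma(z)\big(F(x+z)-F(x)\big)dz-\int_{\R^d}q_\sigma(z)\big(1-\alpha(x,x+z)\big)\big(F(x+z)-F(x)\big)dz.
\]
The first integral is $O(\sigma^2)$ by symmetry. In the second, both brackets are $O(|z|)$ if $x+z\in\X$. Otherwise $\nabla F(x+z)=0$, and the last bracket is $O(|z|^2)$. This proves (L3).

For (L2), positivity of $P_\sigma$, Cauchy--Schwarz and (L3) give
\[
v_\sigma\ge\langle f,(I-P_\sigma)^{-1}f\rangle\ge\|f\|_2^4/\mathcal E_\sigma(f)\ge c\,\tau(\sigma).
\]

For $\sigma\ge1$, (L1) follows from \eqref{eq:minor}. For $\sigma<1$ we use Nash's argument (cf.\ \cite{DS}). By \eqref{eq:dir}, $\mathcal E_\sigma(h)$ is comparable to $\int q_\sigma(z)\omega(z)\,dz$, where
\[
\omega(z)=\int_{\X\cap(\X-z)}(h(x+z)-h(x))^2dx.
\]
Convexity of $\X$ and Cauchy--Schwarz give $\omega(jz)\le j^2\omega(z)$ for integers $j\ge1$. Hence
\begin{equation}\label{eq:scale}
\mathcal E_{j\sigma}(h)\le Cj^2\mathcal E_\sigma(h).
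\end{equation}
Taking $j=\lceil1/\sigma\rceil$ and using \eqref{eq:minor} shows that $P_\sigma$ has spectral gap at least $c\sigma^2$. Also, for $\varrho\le2$,
\begin{equation}\label{eq:nash}
\mathcal E_\varrho(h)=\langle h,\bar\alpha_\varrho h\rangle-\langle h,K_\varrho h\rangle\ge c\|h\|_2^2-C\varrho^{-d}\pi(|h|)^2.
\end{equation}

Let $\mu=K_\sigma(x,\cdot)/\bar\alpha_\sigma(x)$, so that $d\mu/d\pi\le C\sigma^{-d}$. Put $h_k=P_\sigma^k(d\mu/d\pi)-1$ and $e_k=\|h_k\|_2^2$. Then $\pi(|h_k|)\le2$ and $e_k\le C\sigma^{-d}$. Choose $C_2$ so that \eqref{eq:nash} gives $\mathcal E_\varrho(h_k)\ge ce_k/2$ whenever $C_2e_k^{-1/d}\le\varrho\le2$.

While $e_k\ge C_2^d$, let $j\sigma$ be the least multiple of $\sigma$ which is at least $C_2e_k^{-1/d}$. Then $j\sigma\le2$ and $j\sigma\le Ce_k^{-1/d}$. Positivity and \eqref{eq:scale} yield
\[
e_k-e_{k+1}\ge\mathcal E_\sigma(h_k)\ge c\sigma^2e_k^{1+2/d}.
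\]
By convexity, $e_k^{-2/d}$ then grows by at least $c\sigma^2$ per step. So $e_k<C_2^d$ after $C\sigma^{-2}$ steps, and the spectral gap gives $\|\mu P_\sigma^k-\pi\|\le Ce^{-c\sigma^2k}$ for all $k$, uniformly in $x$. Finally, the chain started at $x$ waits for a geometric time of bounded mean and then jumps to an independent point with law $\mu$. This proves (L1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{eq:rep}, $|S_n(F)|\le Cn\,\Disc_n$. Fix an integer $M$ and consider the event that $A_n\le Mn^{1-b}$ for all $n$ and $\Disc_n=o(n^{-1+b/2})$. On this event, for each $\varepsilon>0$, we have $\max_{k\le n}|S_k(F)|\le\varepsilon n^{b/2}$ for all large $n$. By Fatou's lemma and \eqref{eq:free}, the event has probability at most $CM\varepsilon^2$, and so is null. A union over $M$ proves (i).

For (ii), argue in the same way on the event $\sup_k\tau(\sigma_k)\le M$, using \eqref{eq:cont} with $R=\varepsilon n^{\min(b,1/2)}$ and $T=M$. The resulting bound is $C(\varepsilon^2+\varepsilon M^3)$, which again tends to $0$ with $\varepsilon$.
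\end{proof}

\section{Algorithms that attain the limits}\label{sec:upper}

The algorithms run in blocks. At the start of each block they choose between two sequences of kernels, favouring the one which is expected to reduce the accumulated error. The error is observed through functions whose means are known to be zero. The effect of the choice is estimated by a short auxiliary simulation.

\subsection{The feedback rule}

A \emph{schedule} is a sequence $\mathbf s=(s_0,\dots,s_{L-1})\in\Theta^L$. Running it from $x$ means setting $X_0=x$ and $X_{i+1}\sim P_{s_i}(X_i,\cdot)$. The output of the block is $Y(f)=\sum_{i<L}f(X_i)$.

A \emph{design} consists of a length $L$, a constant baseline schedule $\bar{\mathbf s}$, a distribution $\nu$ on alternative schedules, and a probe. To define the last, let
\[
Bf(x,\mathbf s)=\E_x^{\mathbf s}Y(f)-\E_x^{\bar{\mathbf s}}Y(f),\qquad\langle f,g\rangle_B=\iint Bf\,Bg\;d\pi\,d\nu.
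\]
A \emph{probe} is a random finitely supported signed measure $U$, simulated given $(x,\mathbf s)$, such that $|U|(\X)\le\lambda$ and $\E U(f)=Bf(x,\mathbf s)$ for bounded $f$. The \emph{default probe} makes an auxiliary run of each schedule from $x$ and subtracts the occupation measures. It has $\lambda=2L$.

We require constants $\eta,v,\rho,\bar\rho$ such that, for every schedule in use and every $f\in L^2_0$,
\begin{itemize}
\item[(B1)] from any $x$, the law of $X_L$ is within $\eta$ of $\pi$;
\item[(B2)] if $X_0\sim\pi$, then $\E Y(f)^2\le v\|f\|_2^2$;
\item[(B3)] $\rho\|f\|_2\le\|f\|_B\le\bar\rho\|f\|_2$, with $\rho>0$.
\end{itemize}
If all kernels in use satisfy $P(x,\cdot)\ge\beta\pi$, then (B1) and (B2) hold with
\begin{equation}\label{eq:etav}
\eta=(1-\beta)^L,\qquad v=2L/\beta.
\end{equation}

Let $\Phi=(\phi_1,\dots,\phi_J)$ be centred functions, called \emph{features}, with $\sum_j|\phi_j(x)|\le\kappa$ for all $x$. Given blocks with outputs $Y_0,Y_1,\dots$, put $Z_k=\sum_{i<k}Y_i$. The \emph{feedback rule} with gain $\gamma$ treats block $k$, started at $x$, as follows. Draw $\mathbf s\sim\nu$ and a probe $U$. Run $\mathbf s$ with probability
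\begin{equation}\label{eq:rule}
\tfrac12-\gamma\,Z_k(\Phi)\cdot U(\Phi),\qquad\text{truncated to }[0,1],
\end{equation}
and otherwise run $\bar{\mathbf s}$. The run uses fresh randomness.

\begin{lem}\label{lem:steer}
Run $N$ blocks with the feedback rule, each from a fresh independent draw from $\pi$. Let $\Lambda\ge1$ and suppose that
\begin{equation}\label{eq:R}
R:=\frac1{2\gamma\lambda\kappa}\ \ge\ \Lambda\kappa\Big(\frac{8v\lambda}{\rho^2}+2L+\lambda\Big).
\end{equation}
Then there is an event $E$ with $\PP(E^c)\le2JNe^{-\Lambda}$ on which $|Z_k(\phi_j)|\le R$ for all $j$ and all $k\le N$. Moreover, for $f\in L^2_0$, $\mathbf c\in\R^J$ and $k\le N$,
\begin{equation}\label{eq:oracle}
\E\big[Z_k(f)^21_E\big]\le4vN(\bar\rho/\rho)^2\|f-\mathbf c\cdot\Phi\|_2^2+R^2|\mathbf c|^2.
\end{equation}
\end{lem}

\begin{proof}
Let $\E_k$ denote expectation given blocks $0,\dots,k-1$, and put $\xi_k(f)=Y_k(f)-\E_kY_k(f)$. This is linear in $f$. Bounding the probability of each of the two choices by $1$ and using (B2) and (B3), we get
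\begin{equation}\label{eq:xi}
|\xi_k(f)|\le2L\|f\|_\infty,\qquad\E_k\xi_k(f)^2\le2v\|f\|_2^2\le2v\rho^{-2}\|f\|_B^2.
\end{equation}

Suppose that $\max_j|Z_k(\phi_j)|\le R$. Then $\gamma|Z_k(\Phi)\cdot U(\Phi)|\le\gamma R\lambda\kappa=1/2$, so there is no truncation in \eqref{eq:rule}. Every schedule preserves $\pi$, so $\E_\pi^{\bar{\mathbf s}}Y(f)=0$ and $\int Bf(x,\mathbf s)\pi(dx)=0$. Therefore
\[
\E_kY_k(f)=\iint\Big(\frac12-\gamma Z_k(\Phi)\cdot B\Phi\Big)Bf\;d\pi\,d\nu=-\gamma\sum_jZ_k(\phi_j)\langle\phi_j,f\rangle_B.
\]
In terms of the operator $\Gamma f=f-\gamma\sum_j\langle\phi_j,f\rangle_B\,\phi_j$, this says that
\[
Z_{k+1}(f)=Z_k(\Gamma f)+\xi_k(f).
\]
The process $W_k(f)=\sum_{i<k}\xi_i(\Gamma^{k-1-i}f)$ satisfies this recursion unconditionally. Let $E$ be the event that $|W_k(\phi_j)|\le R$ for all $j$ and all $k\le N$. By induction, $Z_k=W_k$ on $E$ for all $k\le N$. It remains to estimate $W_k$, which is a sum of martingale differences.

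With respect to $\langle\cdot,\cdot\rangle_B$, the operator $I-\Gamma$ is self-adjoint and nonnegative. Its trace is $\gamma\sum_j\|\phi_j\|_B^2\le\gamma\lambda^2\kappa^2\le1$, by \eqref{eq:R}. So $\Gamma$ is a contraction for $\|\cdot\|_B$. Let $\Xi$ be the matrix $(\langle\phi_i,\phi_j\rangle_B)$. Its eigenvalues lie in $[0,1/\gamma]$, and $\Gamma(\mathbf c\cdot\Phi)=((I-\gamma\Xi)\mathbf c)\cdot\Phi$. Hence
\begin{equation}\label{eq:Gamma}
\|\Gamma^i(\mathbf c\cdot\Phi)\|_\infty\le\kappa|\mathbf c|,\qquad\sum_{i\ge0}\|\Gamma^i(\mathbf c\cdot\Phi)\|_B^2=\sum_{i\ge0}\mathbf c^{\top}\Xi(I-\gamma\Xi)^{2i}\mathbf c\le\frac{|\mathbf c|^2}\gamma.
\end{equation}

By \eqref{eq:xi} and \eqref{eq:Gamma}, the terms of $W_k(\phi_j)$ are bounded by $M=2L\kappa$, and their conditional variances sum to at most $V=2v/(\rho^2\gamma)=4v\lambda\kappa R/\rho^2$. Freedman's inequality \cite{Fre} and \eqref{eq:R} give
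\[
\PP(|W_k(\phi_j)|>R)\le2\exp\Big(-\frac{R^2}{2V+2MR/3}\Big)\le2e^{-\Lambda}.
\]
A union bound gives the estimate for $\PP(E^c)$. Finally, splitting $f$ as $(f-\mathbf c\cdot\Phi)+\mathbf c\cdot\Phi$,
\[
\E W_k(f)^2\le\frac{2v}{\rho^2}\sum_{i<N}\|\Gamma^if\|_B^2\le\frac{4v}{\rho^2}\Big(N\bar\rho^2\|f-\mathbf c\cdot\Phi\|_2^2+\frac{|\mathbf c|^2}\gamma\Big).
\]
Since $4v/(\rho^2\gamma)\le R^2$ by \eqref{eq:R}, this proves \eqref{eq:oracle}.
\end{proof}

\subsection{From blocks to a single run}

Divide the run into epochs $m=2,3,\dots$, where epoch $m$ starts at time $n_m$ and has its own design, features $\Phi_m$ and gain. We suppress $m$ in the constants of the design.

Epoch $m$ may begin with a \emph{lead-in} of at most $L$ steps with deterministic parameters. It continues with $2N$ consecutive blocks, where $N=\lceil2^m/L\rceil$, and each block starts where the previous one ended. The feedback rule is applied separately to the odd and to the even blocks, so there are two totals $Z$. Both are reset at each new epoch. This defines an adaptive algorithm in the sense of Section \ref{sec:class}.

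We assume that, for some nondecreasing sequence $r_m\ge1$ and all large $m$,
\begin{equation}\label{eq:cost}
L\le2^m,\qquad\eta\le4^{-m},\qquad v\lambda/\rho^2+L+\lambda\le Cr_m.
\end{equation}
We then say that the designs have \emph{cost} $r_m$. We also assume that $J\le2^{dm}$ and that $\kappa=Cm^d$ is admissible. The gain is taken to be any fixed multiple of $1/(\lambda r_mm^{2d+2})$, so the constants $C$ need not be known. Note that $2^m\le n_m\le C2^m$ for $m\ge3$.

For the Metropolis family we use \emph{Haar features}. On $[0,1)$, take the constant $1$ and, for each dyadic interval of length greater than $2^{-m}$, the function equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Let $\Phi_m$ consist of the functions $H/p$, where $H$ ranges over the nonconstant $d$-fold tensor products of these. They are centred because $\int H\,dx=0$. There are $2^{dm}-1$ of them, and at most $(m+1)^d$ are nonzero at any point.

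\begin{prop}\label{prop:run}
Suppose the designs have cost $r_m$.
\begin{itemize}
\item[(a)] Almost surely, for all large $m$, all features $\phi$ in $\Phi_m$ and all $n_m\le n\le n_{m+1}$,
\[
|S_n(\phi)-S_{n_m}(\phi)|\le Cr_mm^{d+2}.
\]
\item[(b)] With Haar features, $n\,\Disc_n=O(r_mm^{2d+3})$ almost surely, where $n_m\le n<n_{m+1}$.
\item[(c)] Suppose in addition that there are no lead-ins, that $v=O(L)$ and $\bar\rho=O(\rho)$, and that $r_mm^{d+2}=o(2^{m/2})$. Then $S_n(f)/\sqrt n\to0$ in probability for all $f\in L^2(\pi)$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Our choice of gain makes $R$ of order $r_mm^{d+2}$. So \eqref{eq:R} holds for large $m$ with $\Lambda=(d+2)m$.

Between two blocks of one parity lies a block of the other. Condition on the whole history up to and including the choice of schedule in that intermediate block. By (B1), the start of the next block is within $4^{-m}$ of $\pi$. For the first block of the epoch the same holds with $4^{-(m-1)}$, because the lead-in preserves $\pi$. Coupling one block at a time, we see that the joint law of the $N$ blocks of either parity is within $4N4^{-m}$ of the law in Lemma \ref{lem:steer}.

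The numbers $\epsilon_m=4N4^{-m}+2JNe^{-\Lambda}$ are summable. By Borel--Cantelli, in all late epochs every coordinate of both totals stays in $[-R,R]$. The lead-in and an incomplete block add at most $2L\kappa$. This proves (a).

(b) Let $f_t=(1_{[t,1)}-\mathrm{vol}[t,1))/p$, which is centred. In one dimension, if $2^mt$ is an integer, then $1_{[t,1)}$ is a combination of at most $m+1$ of our Haar functions with coefficients in $[-1,1]$. Taking products, for $t$ on the grid of mesh $2^{-m}$ we get $f_t=\mathbf c\cdot\Phi_m$ with $\sum_j|\mathbf c_j|\le(m+1)^d$.

For general $t$, rounding down and up to grid points $t^-$ and $t^+$ gives
\[
f_{t^+}-C2^{-m}\le f_t\le f_{t^-}+C2^{-m}.
\]
Epoch $m$ has $O(2^m)$ steps. By (a), the partial sums of $f_t$ within it are therefore $O(r_mm^{2d+2})$, uniformly in $t$. Summing over epochs gives $\sup_t|S_n(f_t)|=O(r_mm^{2d+3})$.

Now let $h=1_{[t',1)}-\pi([t',1))$. By \eqref{eq:rep} for $p$, and since $1_{[t,1)}1_{[t',1)}=1_{[t\vee t',1)}$, we have $hp=\int1_{[t,1)}\,\mu(dt)$ with $|\mu|(\X)\le2|\mu_p|(\X)$. Integrating over the cube gives $\int\mathrm{vol}[t,1)\,\mu(dt)=0$. Hence $h=\int f_t\,\mu(dt)$, and so $|S_n(h)|\le C\sup_t|S_n(f_t)|$. General boxes follow by inclusion--exclusion.

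(c) We may assume that $f$ is centred. Multiplication by $p$ is an isomorphism from $L^2_0$ onto the functions in $L^2(dx)$ with integral zero. So the nested systems $\Phi_m$ together span a dense subspace of $L^2_0$. Fix an approximation $\mathbf c\cdot\Phi$ of $f$ in \eqref{eq:oracle}, let $m\to\infty$, and then let the approximation error tend to zero. Since $vN=O(2^m)$ and $R^2=o(2^m)$, we obtain numbers $\psi_m\to0$ with
\[
\max_{k\le N}\E[Z_k(f)^21_E]\le\psi_m^22^m
\]
in the setting of Lemma \ref{lem:steer}.

Write $[\xi]_n=\E\min\{1,|\xi|/\sqrt n\}$, which is subadditive in $\xi$. By the comparison in (a), each actual total in epoch $i$ satisfies $[Z_k(f)]_n\le\psi_i2^{i/2}/\sqrt n+\epsilon_i$ when $i$ is large. Let $n$ lie in epoch $m$. Its incomplete block starts within $4^{-(m-1)}$ of $\pi$, so it contributes at most $2L\pi(|f|)/\sqrt n+4^{-(m-1)}=o(1)$. For any fixed large $m_1$ we conclude that
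\[
[S_n(f)]_n\le[S_{n_{m_1}}(f)]_n+2\sum_{i=m_1}^m\big(\psi_i2^{(i-m)/2}+\epsilon_i\big)+o(1).
\]
The upper limit as $n\to\infty$ is at most $2\sum_{i\ge m_1}\epsilon_i$. Now let $m_1\to\infty$.
\end{proof}

\subsection{The designs}

The main design applies to any family which approaches the identity kernel at first order.

\begin{prop}\label{prop:slow}
Suppose that the kernels $P_\theta$, $0<\theta\le1/2$, satisfy
\[
P_\theta(x,\cdot)\ge c\theta\pi,\qquad\Delta(\theta,\theta')\le C|\theta-\theta'|,
\]
and that $\theta^{-1}(P_\theta-I)$ converges in operator norm on $L^2(\pi)$ as $\theta\to0$. Then for $0<b<1$ there are designs of cost $r_m=m^72^{bm/2}$ for which the algorithm is ergodic, $D_n=O(n^{-b})$, and $\theta_n$ is of order $n^{-b/2}/\log n$.
\end{prop}

\begin{proof}
In epoch $m$ put
\[
\ell=2\lceil2^{bm/2}\rceil,\qquad\bar\theta=\frac1{m\ell},\qquad L=m^3\ell.
\]
The baseline schedule is constant at $\bar\theta$. The only alternative slows down briefly:
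\[
s_j=\bar\theta(1-\omega_j),\qquad\omega_j=\max\{0,\min(j,\ell-j)\}/\ell.
\]
Note that $\omega_j\le1/2$ and $\sum_j\omega_j=\ell/4$. We use the default probe. The lead-in moves linearly from the previous baseline to the new one in $\ell$ steps. Thus $\theta_n$ has the stated order, and $D_n\le C\bar\theta/\ell=O(n^{-b})$. By \eqref{eq:etav}, $\eta\le e^{-cm^2}$ and $v\le Cm^4\ell^2$.

To check (B3), write $P=P_{\bar\theta}$. Telescoping gives
\[
B=\sum_{i<L}\big(P_{s_0}\cdots P_{s_{i-1}}-P^i\big)=\sum_{j<\ell}P_{s_0}\cdots P_{s_{j-1}}(P_{s_j}-P)G_j,\qquad G_j=\sum_{k=0}^{L-2-j}P^k.
\]
The following estimates hold in operator norm on $L^2_0$ as $m\to\infty$, uniformly in $j<\ell$. The minorisation gives
\[
\|G_j\|\le C/\bar\theta,\qquad(I-P)G_j=I-P^{L-1-j}=I+o(1).
\]
The convergence of $\theta^{-1}(P_\theta-I)$ gives
\[
P_{s_j}-P=\omega_j(I-P)+o(\bar\theta),\qquad P_{s_0}\cdots P_{s_{j-1}}=I+O(\ell\bar\theta)=I+o(1).
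\]
So the $j$th term of $B$ is $\omega_jI+o(1)$, and $B=\ell(I/4+o(1))$. Hence (B3) holds for large $m$ with $\rho=\ell/5$ and $\bar\rho=\ell$. It follows that $v\lambda/\rho^2\le Cm^7\ell$, which gives \eqref{eq:cost}.

Finally, each block can be coupled with a baseline run from the same starting point so that they differ with probability at most $\sum_j\Delta(s_j,\bar\theta)\le C/m$. Blocks and lead-ins start within $4^{-(m-1)}$ of $\pi$, and deterministic schedules preserve $\pi$. So the algorithm is ergodic.
\end{proof}

For part (iii) of Theorem \ref{thm:upper} we need to know that changing the scale affects every centred function.

\begin{lem}\label{lem:coercive}
Let $\mathcal I$ and $\sigma_*$ be as in Theorem \ref{thm:upper}(iii). Then
\[
\int_{\mathcal I}\|(P_\sigma-P_{\sigma_*})g\|_2^2\,d\sigma\ge c\|g\|_2^2\qquad\text{for all }g\in L^2_0.
\]
\end{lem}

\begin{proof}
Regard $g\mapsto(P_\sigma-P_{\sigma_*})g(x)$ as a map into $L^2(d\sigma\otimes\pi)$. It is the sum of
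\[
\mathcal Mg=(\bar\alpha_{\sigma_*}-\bar\alpha_\sigma)g\qquad\text{and}\qquad\mathcal Kg=(K_\sigma-K_{\sigma_*})g.
\]
The operator $\mathcal K$ has a bounded kernel, so it is compact. For each $x$ in the closed cube, $\bar\alpha_\sigma(x)$ is positive and analytic in $\sigma>0$, and tends to $0$ as $\sigma\to\infty$. It is therefore not constant on $\mathcal I$. Thus $\int_{\mathcal I}(\bar\alpha_{\sigma_*}(x)-\bar\alpha_\sigma(x))^2d\sigma$ is positive and continuous on the closed cube, and $\mathcal M$ is bounded below.

If the lemma fails, there are unit vectors $g_i\in L^2_0$ with $(\mathcal M+\mathcal K)g_i\to0$. Along a subsequence $\mathcal Kg_i$ converges, hence so does $\mathcal Mg_i$, and hence so does $g_i$. The limit $g$ is a centred unit vector with $\mathcal E_\sigma(g)=\mathcal E_{\sigma_*}(g)$ for almost all $\sigma\in\mathcal I$. By \eqref{eq:dir}, $\mathcal E_\sigma(g)$ is analytic in $\sigma$ and tends to $0$ as $\sigma\to\infty$. So $\mathcal E_{\sigma_*}(g)=0$ and $g$ is constant, a contradiction.
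\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use Haar features throughout. By Proposition \ref{prop:run}(b), the three discrepancy bounds follow from designs of cost $m^72^{bm/2}$, $m^42^{bm}$ and $m^52^{bm}$ respectively.

(i) Put $\theta=\sigma^{-d}$, so that $q_\sigma(z)=c_d\,\theta\exp(-\theta^{2/d}|z|^2/2)$. For $\theta\le1/2$ and $z\in[-1,1]^d$, this has a bounded derivative in $\theta$, and $q_\sigma(z)/\theta\to c_d$ uniformly as $\theta\to0$. Together with \eqref{eq:minor}, this verifies the assumptions of Proposition \ref{prop:slow}.

In (ii) and (iii), take $L=m^2$, baseline $\sigma_*$ and no lead-ins. The alternative schedules change only the first scale $s_0$. By \eqref{eq:minor} and \eqref{eq:etav}, $\eta\le e^{-cm^2}$ and $v\le CL$. With $P=P_{\sigma_*}$,
\[
Bf(\cdot,\mathbf s)=(P_{s_0}-P)Gf,\qquad G=\sum_{k=0}^{L-2}P^k.
\]
Since $P$ has norm less than $1$ on $L^2_0$ and $(I-P)G=I-P^{L-1}$, we have $c\|f\|_2\le\|Gf\|_2\le C\|f\|_2$ there.

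(ii) Let $\delta=2^{-bm}$ and $s_0=\sigma_*+\delta$. For $\sigma>1$ and $z\in[-1,1]^d$ we have $\partial_\sigma\log q_\sigma(z)=(|z|^2-d\sigma^2)/\sigma^3<0$. Hence $c\delta\le q_{\sigma_*}-q_{s_0}\le C\delta$ on $[-1,1]^d$. The upper bound gives $D_n=O(n^{-b})$ and $\bar\rho=C\delta$. The lower bound and \eqref{eq:dir} give, for $g\in L^2_0$,
\[
\langle g,(P_{s_0}-P)g\rangle=\mathcal E_{\sigma_*}(g)-\mathcal E_{s_0}(g)\ge c\delta\|g\|_2^2,
\]
so we may take $\rho=c\delta$.

For the probe, draw $y$ uniformly from $\X$, run auxiliary $P$-chains $X^y$ and $X^x$ from $y$ and $x$, and set
\[
U=(q_{s_0}-q_{\sigma_*})(y-x)\,\alpha(x,y)\sum_{k=0}^{L-2}\big(\delta_{X^y_k}-\delta_{X^x_k}\big),
\]
where $\delta_z$ is the point mass at $z$. Then $\E U(f)=Bf(x,\mathbf s)$ and $\lambda=C\delta L$. The cost is $L^2/\delta=m^42^{bm}$.

(iii) Let $\delta=2^{-bm}/m$. Under $\nu$, let $s_0$ be uniform on $\mathcal I$ with probability $\delta$, and equal to $\sigma_*$ otherwise. By Lemma \ref{lem:coercive}, $\rho^2$ and $\bar\rho^2$ may both be taken of order $\delta$. With the default probe, the cost is $L^2/\delta=m^52^{bm}$.

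Clearly $\PP(\sigma_n\ne\sigma_*)\le\delta\to0$. Let $T_m$ be the number of steps in epoch $m$ with $\sigma_n\ne\sigma_*$. Then $\E T_m\le2N\delta\le C2^{(1-b)m}/m^3$. So $\sum_mT_m2^{-(1-b)m}<\infty$ almost surely, and the algorithm has speed $b$.

Since $b<1/2$, Proposition \ref{prop:run}(c) applies in (ii) and (iii). In all three cases a block of length $L$, including its probe, needs $O(L)$ evaluations of $p$.
\end{proof}

\section{Relation to Containment and \AF{}}\label{sec:cont}

Let $M_\varepsilon(x,\theta)=\inf\{k\ge1:\|P_\theta^k(x,\cdot)-\pi\|\le\varepsilon\}$. Following \cite{RR}, \emph{Containment} means that the sequence $M_\varepsilon(X_n,\theta_n)$ is tight for every $\varepsilon>0$, and \emph{Diminishing Adaptation} means that $D_n\to0$ in probability.

Let $M^A_\varepsilon(n)$ be the corresponding convergence time of the adaptive process itself, continued from time $n$. The algorithm is \AF{} if, for some $\varepsilon>0$,
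\[
\lim_{M\to\infty}\limsup_{n\to\infty}\PP(M^A_\varepsilon(n)>M)>0.
\]
By \cite[Theorem 3.3]{LR}, an algorithm with Diminishing Adaptation is \AF{} exactly when it violates Containment.

\begin{thm}\label{thm:AF}
Let $0<b<1$. Consider algorithms over the Metropolis family which have speed $b$ and Diminishing Adaptation, and whose scale converges almost surely in $[0,\infty]$.
\begin{itemize}
\item[(i)] Every such algorithm which satisfies Containment has, almost surely,
\[
\limsup_n n^{1-\min(b,1/2)}\,\Disc_n>0.
\]
\item[(ii)] Some of them attain the optimal rate $\Disc_n\le n^{-1+b/2+o(1)}$, and all that do so are \AF{}.
\item[(iii)] If $b\ge1/2$, then all of them for which $\Disc_n=o(n^{-1/2})$ with positive probability are \AF{}.
\end{itemize}
\end{thm}

\begin{proof}
Fix $k$. As $\sigma\to\infty$, the chain $P_\sigma$ stays at its starting point for $k$ steps with probability tending to $1$. As $\sigma\to0$, it stays within $\sqrt\sigma$ of that point with probability tending to $1$. In both cases $\inf_xM_{1/2}(x,\sigma)\to\infty$. So Containment forces $\lim\sigma_n\in(0,\infty)$ almost surely, and (i) follows from Theorem \ref{thm:lower}(ii).

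Existence in (ii) is Theorem \ref{thm:upper}(i). Since $b/2<\min(b,1/2)$, the remaining claims follow from (i) and \cite[Theorem 3.3]{LR}.
\end{proof}

\begin{remark}
By \eqref{eq:minor}, the algorithms of Theorem \ref{thm:upper}(ii) and (iii) satisfy Containment, as does any fixed scale. So the exponent in Theorem \ref{thm:AF}(i) is sharp. For $b\le1/2$, requiring Containment in this class squares the best attainable size of $n\,\Disc_n$, from $n^{b/2}$ to $n^b$.
\end{remark}

\begin{remark}
In \cite{LR}, an \AF{} algorithm is run beside a nonadaptive chain and its convergence time is found to be worse by an arbitrary factor. Make the same comparison for estimation error, with the algorithm of Theorem \ref{thm:upper}(i). Let $f$ be smooth or the indicator of a box, and let the competitor be any chain with a nondegenerate $\sqrt n$ central limit theorem for $f$. The ratio of the adaptive error to the nonadaptive error then tends to $0$ in probability.
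\end{remark}

\begin{remark}
Convergence of $\sigma_n$ is used only to pass from unbounded paths to a failure of tightness. Without it we do not claim that Containment fails, since Containment tolerates rare visits to slow kernels. Such visits are still necessary. For $b>1/2$, using \eqref{eq:cont} with $R=\varepsilon\sqrt n$ and $T=Mn^{(2b-1)/4}$ in the proof of Theorem \ref{thm:lower} shows that $\limsup_n\tau(\sigma_n)/n^{(2b-1)/4}=\infty$ almost surely on the event $\Disc_n=o(n^{-1/2})$.
\end{remark}

\section{A two-state example}\label{sec:ex}

The phenomenon is already present in the example from \cite{FMP} which \cite{LR} uses to illustrate \AF{}.

\begin{example}
Let $\X=\{0,1\}$ with $\pi$ uniform, and let $P_\theta$ switch state with probability $\theta\in(0,1/2]$. Put $f(x)=2x-1$, so that $P_\theta f=(1-2\theta)f$ and $v_\theta=(1-\theta)/\theta$. Conditions (L1)--(L3) hold with $F=f$ and $\tau=1/\theta$. So, for $0<b<1$, no algorithm of speed $b$ has $S_n(f)=o(n^{b/2})$ with positive probability.

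Proposition \ref{prop:slow} also applies. Use the single feature $f$ and take $d=0$ in Proposition \ref{prop:run}(a). Summing over epochs, we obtain an ergodic algorithm with $D_n=O(n^{-b})$ and
\[
S_n(f)=O\big(n^{b/2}(\log n)^{10}\big)\qquad\text{almost surely}.
\]

Now switch the feedback off and always run the baseline schedule. The parameters become deterministic, and
\[
\E S_n(f)^2\ge\sum_{i\le j<n}\ \prod_{k=i}^{j-1}(1-2\theta_k)\ge\frac{cn}{\theta_n}\ge cn^{1+b/2}.
\]

Both algorithms have $\theta_n\to0$, so both are \AF{}, and their parameters never differ by more than a factor of two. Yet the first is infinitely more accurate than independent sampling, while the second is infinitely less accurate in mean square.
\end{example}

\end{document}
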